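# A Logistic Barrier in Relative Error Evaluation with a Shared Learned Feature

Claude

*Autonomous unpublished manuscript*

## Abstract

Guo et al. (2025) compare heterogeneous treatment effect (HTE) estimators by their relative error. They place a logistic propensity head and linear outcome heads on a shared representation, and require convergence faster than $n^{-1/4}$. We ask how far this requirement can be relaxed when the representation is learned. With two learned features the familiar product lower bound applies. We therefore study one learned feature alongside a fixed number of exact ones, assuming correctly specified heads, bounded variables and a nondegenerate design.

Given a black-box propensity estimate with uniform error $\varepsilon$, the minimax error under the logistic link is of order $n^{-1/2}+\varepsilon^2$, even if the noise in each arm is independent of the covariates. Among analytic links, only the logistic link has this barrier. Every other link allows $\varepsilon^3$ in place of $\varepsilon^2$, which is optimal for the probit link without further noise assumptions. If the first $m$ noise moments do not depend on the covariates, every non-logistic link allows $\varepsilon^{m+1}$, and the optimal term for the Cauchit link is $\varepsilon^{2m+1}$.

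Finally, suppose the feature is $s$-Hölder in $q$ dimensions, the noise is independent, and the covariate density is bounded above. Then $\sqrt n$-consistent evaluation is possible for every $s>0$ under each non-logistic link, and impossible for $s<q/4$ under the logistic link.

## 1 Introduction

Choosing between HTE estimators is difficult because treatment effects are never observed. Gao (2025) proposed estimating the difference between the mean squared errors of two estimators, called the relative error. Guo et al. (2025) estimate it with a Dragonnet-type network (Shi et al., 2019), in which one representation feeds a logistic propensity head and two linear outcome heads. Their Theorem 1 gives $\sqrt n$-inference when the propensity head is correct and the head coefficients converge faster than $n^{-1/4}$.

That theorem holds the representation fixed, whereas the method learns it. An error in a shared feature moves all three heads together, so the observed outcomes carry information about the error in the propensity score. One may hope to use this information to go below the $n^{-1/4}$ requirement.

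Existing results do not decide the matter. Second-order bias is unavoidable with separate black-box nuisance estimates (Balakrishnan et al., 2023; Jin and Syrgkanis, 2024), including in the partially linear model with a binary treatment (Jin et al., 2025). These lower bounds do not force the nuisances to be functions of one feature. Wang and Shah (2024) and Gu et al. (2026) use knowledge of a function class to weaken the demands on one nuisance, but their remainders are still of second order. Higher orders are available for independent non-Gaussian treatment noise (Mackey et al., 2018; Jin et al., 2025), which excludes a binary treatment with a varying propensity score. They are also available in fully specified likelihood models (Bonhomme et al., 2024).

We show that the answer depends on the link in the propensity head. Our contributions, for one learned feature and under the assumptions of Section 2, are as follows.

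- We prove that no estimator improves the $n^{-1/4}$ requirement under the logistic link.
- We construct estimators that improve it under every other analytic link, when the error is measured in $L_p$ with $p>2$. They restrict only finitely many noise moments. We give matching lower bounds for the probit link with a mean restriction alone, and for the Cauchit link with any number of moments.
- We show that the separation persists over Hölder classes with independent noise, where no black box is supplied.

Several ingredients have precedents. Miao et al. (2016) show that logistic selection can destroy identification in normal models with nonignorable missingness, while probit selection preserves it. Kong et al. (2022) give another identification result that depends on the link. Our dichotomy is an analogue of the Gaussian barrier of Jin et al. (2025). We use corrected scores (Nakamura, 1990), and random-cell priors in the manner of Robins and Ritov (1997) and Robins et al. (2009). What is new is the characterization of the exceptional link and the resulting rates.

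## 2 Preliminaries

### 2.1 Problem Setting

We observe $n$ independent copies of $Z=(X,A,Y)$, with $A\in\{0,1\}$. Write $e(x)=\mathbb P(A=1\mid X=x)$ and $\mu_a(x)=\mathbb E[Y\mid X=x,A=a]$. Under strong ignorability the conditional average treatment effect is $\tau=\mu_1-\mu_0$. For fixed candidates $\hat\tau_1,\hat\tau_2$ with difference $w=\hat\tau_1-\hat\tau_2$, the relative error is

$$\delta=\mathbb E[\hat\tau_1^2(X)-\hat\tau_2^2(X)-2w(X)\tau(X)].$$

A **link** is a real-analytic bijection $G:\mathbb R\to(0,1)$ with $G'>0$. Put $g_1=G$, $g_0=1-G$ and $\ell=\log(g_1/g_0)$. We call $G$ *logistic* if $\ell$ is affine. Non-logistic examples are the probit link, the complementary log-log link, and the Cauchit link $G(u)=\frac12+\frac1\pi\arctan u$.

In the model of Guo et al. (2025), $G^{-1}(e)$, $\mu_0$ and $\mu_1$ are linear in a representation $\Phi(X)$, and $G$ is logistic. We let $\Phi$ consist of known features $W=(1,V(X))\in\mathbb R^{1+d}$, where $d\ge0$, and one unknown feature that enters all three heads. After a linear change of coordinates, the unknown feature is the propensity index $U=U(X)$:

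$$e(X)=G(U),\qquad Y=\alpha_A^\top W+\beta_A(U+\xi),\qquad \mathbb E[\xi\mid X,A]=0.\tag{1}$$

Fix $K\ge1$ and $B\ge K+2$. Let $\mathcal P_m$ contain the laws satisfying (1) for which

- $|U|,|\xi|,\|\alpha_a\|\le B$ and $B^{-1}\le|\beta_a|\le B$;
- $\mathbb E[\xi^j\mid X,A]$ depends only on $A$, for $j\le m$.

These moments are unknown. The case $m=1$ restricts only the means, and $m=2$ adds homoscedasticity within each arm. In $\mathcal P_\infty$ we require $\xi$ to be independent of $X$ given $A$.

### 2.2 Minimax Risk

An independent training sample supplies an estimate $\hat U=\hat U(X)$, or equivalently $\hat e=G(\hat U)$, which we treat as fixed. Call a function $U^\circ$ of $X$ **spread** if it takes values in $[-K,K]$, has a Lebesgue density bounded by $K$, and satisfies $\operatorname{Var}(V\mid U^\circ)\succeq K^{-1}I$.

**Assumption 1 (Design).** (i) $\|V\|,|\hat\tau_1|,|\hat\tau_2|,|\hat U|\le K$; (ii) $\hat U$ is spread; (iii) $|\mathbb Ew(X)|\ge K^{-1}$.

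Part (ii) keeps the learned feature from being redundant. Part (iii) is used only for lower bounds.

Fix the law of $X$, an exponent $p\in[2,\infty]$ and $\varepsilon\in(0,1]$. Define

$$\mathcal R_{n,m}(\varepsilon)=\inf_{\hat\delta}\ \sup\big\{\mathbb E_P|\hat\delta-\delta(P)|:\ P\in\mathcal P_m,\ \|U-\hat U\|_{L_p}\le\varepsilon\big\}.$$

The estimator may use $G$, $\hat U$, $\varepsilon$ and the law of $X$. Constants $c,C>0$ may depend on $G,K,B,d,m,p$, but not on $n$ or $\varepsilon$.

## 3 Motivation

We first explain why we consider a single learned feature.

**Proposition 1.** *Let Assumption 1 hold, with $m=p=\infty$ and $\varepsilon\le\varepsilon'\le1$. Add to the outcome in (1) a second feature $U'(X)$, known only to lie uniformly within $\varepsilon'$ of a given bounded function $\hat U'$. For every link and every $n$, the minimax risk is at least $c\,\varepsilon\varepsilon'$.*

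This is a version of the known product bound, and Appendix C gives a short proof. Taking $\varepsilon'=\varepsilon$ shows that with two learned features no link improves on $\varepsilon^2$. Taking $\varepsilon'=1$ shows that, with an arbitrary outcome regression, a black-box propensity estimate must have error $O(n^{-1/2})$ for $\sqrt n$-evaluation. Thus the robustness in Guo et al. (2025) relies on knowing the propensity model, and does not follow from its convergence rate alone.

With one learned feature, the two nuisances cannot be perturbed separately. The logistic link nevertheless admits an exact symmetry.

**Example 1 (Noise that passes for a confounder).** Let $\ell$ be affine with slope $b$, and let $0<h\le1/2$. Draw $A\mid X\sim\operatorname{Bernoulli}(G(\hat U))$, and draw $S\in\{-1,1\}$ with $\mathbb P(S=1\mid X,A)=(1+hA)/2$. Set

$$T=b^{-1}\log(1+hS),\qquad t_a=\mathbb E[T\mid A=a],\qquad Y=\hat U+T-t_A.$$

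If $S$ is regarded as noise, this is model (1) with $U=\hat U$, $\xi=T-t_A$ and $\tau=0$.

Now regard $S$ as a covariate. By Bayes' rule, the log odds of treatment are

$$\ell(\hat U)+\log(1+hS)=\ell(\hat U+T).$$

So the same law is also model (1) with $U=\hat U+T$, $\xi=0$ and

$$\tau=t_0-t_1=-\frac h{2b}\log\frac{1+h}{1-h}\le-\frac{h^2}b.\tag{2}$$

A feature error of order $h$ therefore hides an effect of order $h^2$. This particular construction fails for other links. The question is whether another one can replace it, and the next section shows that none can.

## 4 Proposed Method

Throughout this section, $m$ is finite.

### 4.1 Basic Idea

**First**, the relative error reduces to a finite-dimensional parameter. Let $c_{a2},\dots,c_{am}$ be the cumulants of $\xi$ in arm $a$, and let $\theta=(\alpha_a,\beta_a,c_{a2},\dots,c_{am})_{a=0,1}$, with true value $\theta^*$. Define

$$\tilde Y(\theta)=(Y-\alpha_A^\top W)/\beta_A,$$

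$$\varphi(Z;\theta)=\hat\tau_1^2-\hat\tau_2^2-2w\{(\alpha_1-\alpha_0)^\top W+(\beta_1-\beta_0)\tilde Y(\theta)\}.$$

Since $\tilde Y(\theta^*)=U+\xi$, we have $\mathbb E\varphi(Z;\theta^*)=\delta$.

**Second**, each outcome gives unbiased estimates of polynomials in the true feature. On polynomials of degree at most $m$, define the invertible operator

$$\mathsf N_a=\exp\Big(\sum_{j=2}^m c_{aj}\,\partial^j/j!\Big),\qquad\partial=d/dx.$$

At $\theta^*$, Taylor's formula gives $\mathbb E[f(U+\xi)\mid X,A=a]=(\mathsf N_af)(U)$. Hence $(\mathsf N_A^{-1}f)(\tilde Y)$ is conditionally unbiased for $f(U)$.

We can therefore balance functions of $U$ across the two arms without observing $U$. The difficulty is to make the balance accurate to high order while keeping enough information to identify $\theta$.

### 4.2 Higher-Order Balance Equations

A *balance family* consists of vectors $f_{0,u}(x),f_{1,u}(x)$ of polynomials in $x$ of degree at most $m$, with coefficients analytic in $u\in\mathbb R$. Let $\mathcal D_m$ be the space of operators

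$$D=(l_0+l_1x)\,\partial+\sum_{j=2}^m d_j\,\partial^j,\qquad l_0,l_1,d_j\in\mathbb R.$$

These describe infinitesimal changes in the intercept, slope and noise cumulants of an outcome head.

**Condition 1 (Order $r$).** For every $u$, $\sum_a g_a(x)f_{a,u}(x)=O(|x-u|^r)$ as $x\to u$.

**Condition 2 (Rank).** If $D_0,D_1\in\mathcal D_m$ and $\sum_a g_a(u)(D_af_{a,u})(u)=0$ for all $u$, then $D_0=D_1=0$.

**Proposition 2.** *A balance family satisfying both conditions exists in each of the following cases:*

*(a) any link, $m=1$ and $r=2$;*

*(b) any non-logistic link, any $m$, and $r=m+1$;*

*(c) any non-logistic link, $m=1$ and $r=3$;*

*(d) the probit link, $m=2$ and $r=5$;*

*(e) the Cauchit link, any $m$, and $r=2m+1$.*

Appendix A gives the families explicitly. The first two use Taylor polynomials, and the others use Padé approximants.

Given a family, define a matrix $J(v,u)$ by its action on $\eta=(\lambda_a,D_a)_{a=0,1}\in(\mathbb R^d\times\mathcal D_m)^2$:

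$$J(v,u)\eta=\sum_a g_a(u)\big\{(\lambda_a^\top v)f'_{a,u}(u)+(D_af_{a,u})(u)\big\}.$$

Here operators are identified with their coefficient vectors, so $\eta$ and $\theta$ have the same dimension. Our estimating function is

$$\Psi(Z;\theta)=J(V,\hat U)^\top\big(\mathsf N_A^{-1}f_{A,\hat U}\big)\big(\tilde Y(\theta)\big).$$

Write $\mathbb P_n$ for the sample mean. The estimator has three steps.

1. Regress $Y$ on $(W,\hat U)$ in each arm, and project the coefficients onto their permitted range. Estimate the cumulants from the residuals $\tilde Y-\hat U$. Call the result $\tilde\theta$. If a regression is singular, use any fixed permitted value.
2. Let $\check\theta$ minimize $\|\mathbb P_n\Psi(Z;\theta)\|$ over $\|\theta-\tilde\theta\|\le\rho$, where $\rho$ is a sufficiently small constant.
3. Report $\check\delta=\mathbb P_n\varphi(Z;\check\theta)$.

The first two steps do not involve the candidates, so one fit serves every pair.

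### 4.3 Theoretical Analysis

**Theorem 3.** *Let $P\in\mathcal P_m$, let Assumption 1(i) hold, and suppose that $\hat U$ or $U$ is spread. For a fixed balance family satisfying Conditions 1 and 2,*

$$\mathbb E|\check\delta-\delta|\le C\big(n^{-1/2}+\mathbb E|\hat U-U|^r\big).$$

*Further, let $\chi=\varphi-\mathbb E[\partial_\theta\varphi]\,(\mathbb E[\partial_\theta\Psi])^{-1}\Psi$, evaluated at $\theta^*$. If $\mathbb E|\hat U-U|^r=o(n^{-1/2})$ and $\operatorname{Var}\chi$ stays bounded away from zero, then*

$$\sqrt n(\check\delta-\delta)/\hat\sigma\xrightarrow{d}\mathcal N(0,1).$$

*Here $\hat\sigma^2$ is the sample variance of $\chi$, with $\theta^*$ replaced by $\check\theta$ and expectations by sample means.*

Theorem 3 gives Wald intervals once the $L_r$ error of the feature is $o(n^{-1/(2r)})$.

## 5 Optimal Rates

### 5.1 The Logistic Link Is the Only Exception

**Theorem 4.** *Let Assumption 1 hold.*

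*(i) If $G$ is logistic, then for every $m\le\infty$ and $p\in[2,\infty]$,*

$$\mathcal R_{n,m}(\varepsilon)\asymp n^{-1/2}+\varepsilon^2.$$

*(ii) If $G$ is not logistic and $m<\infty$, then*

$$\mathcal R_{n,m}(\varepsilon)\le C\big(n^{-1/2}+\varepsilon^{\min(p,r)}\big),\qquad r=\max(3,m+1).$$

*One may take $r=5$ for the probit link with $m=2$, and $r=2m+1$ for the Cauchit link.*

For $p>2$, second-order bias is thus optimal if and only if the link is logistic. The next result limits the improvement under other links.

**Condition 3.** The Wronskian of the $2m+2$ functions $u^j$ and $u^jG(u)$, $0\le j\le m$, has no zero on $[-K,K]$.

**Theorem 5.** *Let $m<\infty$, let Assumption 1 and Condition 3 hold, and let $B$ be sufficiently large in terms of $K$ and $m$. Then*

$$\mathcal R_{n,m}(\varepsilon)\ge c\big(n^{-1/2}+\varepsilon^{\min(p,\,2m+1)}\big).$$

*Condition 3 holds for the Cauchit link for every $m$. For $m=1$ it holds whenever $(\log G')''<0$, which includes the probit and complementary log-log links.*

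The table summarizes the results for $p=\infty$.

| Link | Noise restriction | Exponent of $\varepsilon$ | Order of $\varepsilon$ for the rate $n^{-1/2}$ |
|---|---|---|---|
| Logistic | any $m\le\infty$ | exactly $2$ | $n^{-1/4}$, sharp |
| Probit, complementary log-log | $m=1$ | exactly $3$ | $n^{-1/6}$, sharp |
| Probit | $m=2$ | at least $5$ | $n^{-1/10}$ suffices |
| Cauchit | any $m<\infty$ | exactly $2m+1$ | $n^{-1/(4m+2)}$, sharp |
| Any non-logistic | $m=\infty$ | arbitrarily large | any $n^{-c}$ suffices |

Theorem 5 also shows that the norm matters. Under its assumptions, an $L_2$ guarantee alone gives no exponent above two.

### 5.2 Hölder-Smooth Features

We now remove the black box. Let $X\in[0,1]^q$ and $d=0$. Let $\mathcal H_s\subset\mathcal P_\infty$ contain the laws for which $X$ has a density bounded by $K$, and $U$ is spread with $s$-Hölder norm at most $K$. The density is unknown and may vanish. Constants may now also depend on $s$ and $q$.

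**Theorem 6.** *(i) If $G$ is not logistic, then for every $s>0$ and all candidates bounded by $K$, the minimax risk over $\mathcal H_s$ is at most $Cn^{-1/2}$.*

*(ii) If $G$ is logistic, $s<q/4$ and $K$ is sufficiently large, the minimax risk over $\mathcal H_s$ is at least $c\,n^{-4s/(4s+q)}$. This holds already for the candidates $\hat\tau_1\equiv1/2$ and $\hat\tau_2\equiv-1/2$.*

The rate in (ii) is the one Robins et al. (2009) obtain for separate nuisance functions of smoothness $s$. Under the logistic link it survives both feature sharing and independent noise. Under any other link, these two restrictions remove the smoothness threshold.

## 6 Conclusion

In the logistic architecture of Guo et al. (2025), one feature learned by a black box is enough to make $n^{-1/4}$ accuracy necessary. For one learned feature, no other analytic link has this barrier when errors are measured in $L_p$ with $p>2$.

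The improvements have a limited scope. They require correct outcome heads and a single learned feature, and Proposition 1 shows that neither requirement can simply be dropped. The link is an assumption about the data, so fitting a probit head to logistic data brings no such guarantee. We have not controlled the constants, which may be large for links close to the logistic one. The exact exponent for a general link with $m\ge2$ remains open.

## Appendix A. Proof of Proposition 2

Write $t=x-u$, and let $L_a$ be the affine coefficient of $\partial$ in $D_a$.

**Cases (a) and (b).** For $j=0,\dots,m$, let component $j$ of $f_{1,u}$ be $t^j$. Let component $j$ of $-f_{0,u}$ be the degree-$m$ Taylor polynomial of $e^{\ell(x)}t^j$ at $u$. Since $g_1=g_0e^\ell$, Condition 1 holds with $r=m+1$.

The identity in Condition 2 says that the operators $D_1$ and $e^{-\ell}D_0e^{\ell}$ agree at $u$ on $1,t,\dots,t^m$. Both have order at most $m$, so their coefficients agree everywhere. The second operator is obtained from $D_0$ by replacing $\partial$ with $\partial+\ell'$. Suppose that $D_0\ne0$ has order $j$.

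- If $j=1$, the zeroth-order coefficient gives $L_0\ell'=0$. This is impossible because $\ell'>0$.
- If $j=2$, the coefficient of $\partial$ gives $L_1=L_0+2d_{0,2}\ell'$. Thus $\ell'$ is affine. Being positive on $\mathbb R$, it is constant.
- If $j\ge3$, the coefficient of $\partial^{j-1}$ gives $d_{1,j-1}=d_{0,j-1}+j\,d_{0,j}\ell'$. Again $\ell'$ is constant.

If $m=1$ or $G$ is not logistic, we conclude that $D_0=0$, and hence $D_1=0$.

**Case (c).** With all derivatives of $\ell$ evaluated at $u$, take

$$f_{1,u}=2\ell'-(\ell'^2+\ell'')t,\qquad f_{0,u}=-e^{\ell(u)}\{2\ell'+(\ell'^2-\ell'')t\}.$$

The expansion $e^{\ell(u+t)-\ell(u)}=1+\ell't+\frac12(\ell'^2+\ell'')t^2+O(t^3)$ gives Condition 1 with $r=3$. The identity in Condition 2 becomes

$$(L_1+L_0)+\kappa\,(L_1-L_0)=0,\qquad\kappa=\ell''/\ell'^2=-(1/\ell')'.$$

If $L_1=L_0$, both vanish. Otherwise $\kappa$ is a ratio of affine functions that is continuous on $\mathbb R$, so it is affine. Then $1/\ell'$ is a positive polynomial of degree zero or two. Degree zero makes $G$ logistic. Degree two makes $\ell$ bounded, which contradicts $G(\mathbb R)=(0,1)$.

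**A common form for (d) and (e).** We will find polynomials $P_u,Q_u$ in $t$ of degree at most $m$, and a function $\phi$, such that

$$\{G(u+t)-G(u)\}Q_u(t)-\phi(u)P_u(t)=O(t^{2m+1}).\tag{A.1}$$

Take $f_{0,u}=-G(u)Q_u-\phi(u)P_u$ and $f_{1,u}=Q_u+f_{0,u}$. Condition 1 is then (A.1). With $g=G(u)$, the identity in Condition 2 reads

$$g(1-g)(D_1Q_u-D_0Q_u)=\phi(u)\{g\,D_1P_u+(1-g)D_0P_u\},\tag{A.2}$$

where the derivatives are evaluated at $x=u$.

**Case (d).** Let $\phi$ be the standard normal density. Then

$$\frac{G(u+t)-G(u)}{\phi(u)}=t-\frac u2t^2+\frac{u^2-1}6t^3-\frac{u^3-3u}{24}t^4+O(t^5).$$

Multiplying out verifies (A.1) for

$$Q_u=12(u^2+2)+6u(u^2+1)t+(u^4+u^2+4)t^2,\qquad P_u=12(u^2+2)t-6ut^2.$$

Identity (A.2) extends to complex $u$. The function $G$ is entire and transcendental, and $G(u)+G(-u)=1$. By Picard's theorem it takes one of the values $0,1$ infinitely often, and by this symmetry it takes both infinitely often.

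Since $\phi$ has no zeros, each polynomial $u\mapsto D_aP_u$ has infinitely many zeros and so vanishes. But $DP_u=12\{(l_0+l_1u)(u^2+2)-d_2u\}$ vanishes identically only if $D=0$.

**Case (e).** Let $\zeta_k\in(-1,1)$ and $\omega_k>0$ be the $m$ Gauss–Legendre nodes and weights for the uniform probability measure on $[-1,1]$. This rule is symmetric, is exact through degree $2m-1$, and is not exact for $\zeta^{2m}$. Expanding in powers of $z$ gives

$$\arctan z=\frac12\int_{-1}^1\frac{z\,d\zeta}{1+i\zeta z}=\sum_k\frac{\omega_kz}{1+i\zeta_kz}+c_mz^{2m+1}+O(z^{2m+2}),\qquad c_m\ne0.$$

Put $b=1+u^2$ and $z=t/(b+ut)$. For small $t$, we have $\pi\{G(u+t)-G(u)\}=\arctan z$. Hence (A.1) holds with $\phi=1/\pi$ and

$$Q_u=\prod_k\Big(1+\frac{u+i\zeta_k}b\,t\Big),\qquad P_u=\frac tb\sum_k\omega_k\prod_{l\ne k}\Big(1+\frac{u+i\zeta_l}b\,t\Big).\tag{A.3}$$

The remainder has exact order $2m+1$. The coefficients are rational in $u$, have no real poles, and are real by symmetry.

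Continuing (A.2) analytically around $u=i$ changes $g$ by one and leaves the rational functions unchanged. So (A.2), viewed as a polynomial equation in $g$, has infinitely many roots and holds for every $g$. Setting $g=0$ and $g=1$ gives $D_0P_u=D_1P_u=0$.

The coefficient of $t^j$ in $P_u$ is $b^{-j}$ times a polynomial in $u$. At $u=i$ this polynomial equals $i^{j-1}$ times a positive number, because every $1+\zeta_l$ is positive. The coefficient therefore has a pole of exact order $j$ at $u=i$. Comparing poles in $DP_u=0$ gives $d_m=\dots=d_2=0$, and then $l_0=l_1=0$. $\square$

## Appendix B. Proof of Theorem 3

Let $U^\circ\in\{\hat U,U\}$ be spread, and put $\epsilon_1=\mathbb E|\hat U-U|$. Take $\rho\le1/(4B)$. Then $\varphi$, $\Psi$ and their first two $\theta$-derivatives are uniformly bounded on the parameter sets used below. We may assume that $\epsilon_1$ is below a small constant, since otherwise the risk bound follows from boundedness and Jensen's inequality.

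**Step 1: Bias.** By Section 4.1,

$$\mathbb E[\Psi(Z;\theta^*)\mid X]=J(V,\hat U)^\top\sum_ag_a(U)f_{a,\hat U}(U).$$

Condition 1 and Taylor's theorem on a compact set bound this by $C|U-\hat U|^r$. Consequently

$$\mathbb E\|\mathbb P_n\Psi(\theta^*)\|\le C\big(n^{-1/2}+\mathbb E|\hat U-U|^r\big).\tag{B.1}$$

**Step 2: Jacobian.** For a polynomial $f$ of degree at most $m$, the rule $\partial^jx=x\partial^j+j\partial^{j-1}$ yields

$$\mathsf N_a\big(x\,\mathsf N_a^{-1}f'\big)=xf'+\sum_{j=2}^m\frac{c_{aj}}{(j-1)!}f^{(j)}.$$

Differentiate $(\mathsf N_a^{-1}f)(\tilde Y)$ at $\theta^*$ in a direction $\dot\theta$, and take the expectation given $X$ and $A=a$. The result is $-(\lambda_a^\top V)f'(U)-(D_af)(U)$, where

$$(l_{a,0},\lambda_a)=\frac{\dot\alpha_a}{\beta_a},\qquad l_{a,1}=\frac{\dot\beta_a}{\beta_a},\qquad d_{a,j}=\frac{\dot c_{aj}}{j!}+\frac{l_{a,1}c_{aj}}{(j-1)!}.$$

The map $\Lambda:\dot\theta\mapsto\eta$ is triangular, and both it and its inverse are bounded. Replacing $U$ and $\hat U$ by $U^\circ$ gives

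$$\mathbb E[\partial_\theta\Psi(\theta^*)]=-M\Lambda+O(\epsilon_1),\qquad M=\mathbb E[J(V,U^\circ)^\top J(V,U^\circ)].\tag{B.2}$$

**Step 3: Rank.** For $D=(D_0,D_1)$, put $F_D(u)=\sum_ag_a(u)(D_af_{a,u})(u)$. If $D\ne0$, Condition 2 makes $F_D$ a nonzero analytic function, so its zeros are isolated. The laws on $[-K,K]$ with density at most $K$ form a weakly compact set. Minimizing over this set and over $\|D\|=1$ gives

$$\mathbb E\|F_D(U^\circ)\|^2\ge c\|D\|^2.\tag{B.3}$$

The coefficient of $V_j$ in $J\eta$ is $F_{D^{(j)}}(U^\circ)$, where $D_a^{(j)}=\lambda_{a,j}\partial$. Taking conditional variances given $U^\circ$ and using (B.3), we obtain $\|J\eta\|_{L_2}\ge c\|\lambda\|$.

The triangle inequality and (B.3) also give $\|J\eta\|_{L_2}\ge c\|D\|-C\|\lambda\|$. Together these imply $M\succeq cI$.

**Step 4: Risk.** Since $U^\circ$ is spread, the Gram matrix of $(W,U^\circ)$ is bounded below. Since $g_a(U)\ge c$ and $\epsilon_1$ is small, so is the Gram matrix of $(W,\hat U)$ in each arm. The population regression coefficients and residual cumulants are therefore within $C\epsilon_1$ of $\theta^*$.

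By Hoeffding's inequality, with probability at least $1-Ce^{-cn}$ we have both $\|\tilde\theta-\theta^*\|\le\rho/2$ and $\|(\mathbb P_n-\mathbb E)\partial_\theta\Psi(\theta^*)\|\le\rho$. On this event, (B.2) gives

$$\mathbb P_n\partial_\theta\Psi(\theta)=-M\Lambda+O(\rho+\epsilon_1)\quad\text{for }\|\theta-\theta^*\|\le2\rho.\tag{B.4}$$

For small $\rho$, it follows that

$$c\|\check\theta-\theta^*\|\le\|\mathbb P_n\Psi(\check\theta)-\mathbb P_n\Psi(\theta^*)\|\le2\|\mathbb P_n\Psi(\theta^*)\|.$$

The last inequality holds because $\theta^*$ is feasible in the minimization. The risk bound now follows from (B.1), since $\varphi$ is bounded and Lipschitz in $\theta$, and $\mathbb E\varphi(\theta^*)=\delta$.

**Step 5: Normality.** Suppose $\mathbb E|\hat U-U|^r=o(n^{-1/2})$. By (B.1) and (B.4), with probability tending to one, the map $\theta\mapsto\theta+(M\Lambda)^{-1}\mathbb P_n\Psi(\theta)$ is a contraction of the ball of radius $\rho/2$ about $\theta^*$ into itself. Its fixed point is feasible, so $\mathbb P_n\Psi(\check\theta)=0$.

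We have $\check\theta-\theta^*=O_{\mathbb P}(n^{-1/2})$ and $\mathbb E\Psi(\theta^*)=o(n^{-1/2})$. Taylor expansion of $\mathbb P_n\Psi$ and $\mathbb P_n\varphi$ then gives

$$\check\delta-\delta=(\mathbb P_n-\mathbb E)\chi+o_{\mathbb P}(n^{-1/2}).$$

The function $\chi$ is uniformly bounded, and its plug-in version differs from it by $o_{\mathbb P}(1)$ uniformly. The Lindeberg and Slutsky theorems complete the proof. $\square$

## Appendix C. Proofs of Theorem 4 and Proposition 1

A *latent model* is a law of $(X,R,A,Y)$ with three properties:

- $X$ has the given law, and $R$ is uniform on $[0,1]$ and independent of $X$;
- the law belongs to $\mathcal P_m$ when $(X,R)$ is treated as the covariate;
- $\|U(X,R)-\hat U(X)\|_{L_p}<\varepsilon$.

Its relative error is computed from $\tau(X,R)$.

**Lemma C.1.** *Under Assumption 1, suppose two latent models have the same law of $(X,A,Y)$ and relative errors $\delta_0,\delta_1$. Then $\mathcal R_{n,m}(\varepsilon)\ge|\delta_0-\delta_1|/2$ for every $n$.*

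*Proof.* Divide the covariate space into $N$ cells of equal probability, using quantiles of $\hat U$. Draw independent uniform variables $R_1,\dots,R_N$. In latent model $k$, freeze $R$ at $R_j$ on cell $j$. This produces a random law $P^{(k)}\in\mathcal P_m$.

Its relative error is an average of $N$ independent bounded terms and has mean $\delta_k$, so it converges to $\delta_k$ in $L_2$ as $N\to\infty$. The same argument applies to $\|U-\hat U\|_{L_p}^p$ when $p<\infty$. Thus the error constraint holds with probability tending to one. For $p=\infty$ it holds almost surely.

The $n$ observations occupy distinct cells with probability at least $1-n^2/N$. Their mixture law is therefore within total variation distance $n^2/N$ of $Q^n$, where $Q$ is the common law of $(X,A,Y)$.

We may restrict attention to bounded estimators. Letting $N\to\infty$ shows that the worst-case risk of $\hat\delta$ is at least $\max_k\mathbb E_{Q^n}|\hat\delta-\delta_k|\ge|\delta_0-\delta_1|/2$. $\square$

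**Lemma C.2.** *Under Assumption 1, $\mathcal R_{n,m}(\varepsilon)\ge cn^{-1/2}$ for every link.*

*Proof.* Take $U=\hat U$ and $Y=\hat U+tA+\xi$, where $\xi$ is independent with density $f_\xi(y)=\cos^2(\pi y/2)\mathbf 1\{|y|\le1\}$. The square root of this density is Lipschitz with compact support. So the squared Hellinger distance between the laws with parameters $0$ and $t$ is $O(t^2)$. Their relative errors differ by $2t|\mathbb Ew|$. Apply Le Cam's two-point inequality with $t=cn^{-1/2}$. $\square$

**Proof of Theorem 4.** The upper bounds follow from Proposition 2 and Theorem 3, because $\mathcal P_m\subset\mathcal P_1$ and $\mathbb E|\hat U-U|^r\le C\varepsilon^{\min(p,r)}$.

For the lower bound in (i), use Example 1 with $h=\min(b,1)\varepsilon/4$. Then $|T|\le2h/b\le\varepsilon/2$. Both readings of the example are latent models with $m=\infty$: the first ignores $R$, and the second generates $S$ from $(X,R)$. By (2), their relative errors differ by at least $2h^2/(bK)$. Lemmas C.1 and C.2 finish the proof. $\square$

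**Proof of Proposition 1.** Draw $A$ and $S$ as in Example 1, now with an arbitrary link, and let

$$Y=\hat U+\hat U'+\varepsilon'(S-hA)/4.$$

With $S$ regarded as noise, both feature estimates are exact and $\tau=0$. With $S$ regarded as a covariate, take

$$U=\ell^{-1}\{\ell(\hat U)+\log(1+hS)\},\qquad U'=\hat U'+\hat U-U+\varepsilon'S/4.$$

Then $Y=U+U'-h\varepsilon'A/4$, so $\tau=-h\varepsilon'/4$. For $h=c\varepsilon$ we have $|U-\hat U|\le\varepsilon/2$ and $|U'-\hat U'|<\varepsilon'$. The proof of Lemma C.1 applies unchanged. $\square$

## Appendix D. Proof of Theorem 5

Put $r=2m+1$. By Lemma C.2, it suffices to obtain the term in $\varepsilon$.

**Step 1: Outcomes on a finite grid.** Let $y_j=L(j-m/2)$ for $j=0,\dots,m$, and let $\xi_0$ be uniform on this grid. Let $\mathcal L_j$ be the Lagrange polynomials of the grid, and set $\nu_j(x)=\mathbb E\mathcal L_j(x+\xi_0)$. Then

$$\sum_j\nu_j(x)f(y_j)=\mathbb Ef(x+\xi_0)\qquad\text{whenever }\deg f\le m.$$

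As $L\to\infty$, $\nu_j(x)\to1/(m+1)$ uniformly on $|x|\le K+2$. Fix $L$ so that every $\nu_j$ is positive there, and take $B\ge Lm/2+K+2$.

For $t\in[0,1]$ and $|U|\le K+1$, let $Y=y_j$ with probability $\nu_j(U+tA)$. The noise $Y-U-tA$ has the first $m$ moments of $\xi_0$. So the restrictions of $\mathcal P_m$ hold, with $\tau=t$. Given $U=u$, the law of $(A,Y)$ is the probability vector

$$\Gamma_t(u)=\big(g_a(u)\,\nu_j(u+ta)\big)_{a,j}\in\mathbb R^{r+1}.$$

**Step 2: An inverse bound.** The $\nu_j$ form a basis of the polynomials of degree at most $m$. Condition 3 therefore says that the matrix with columns $\Gamma_0(u),\Gamma_0'(u),\dots,\Gamma_0^{(r)}(u)$ is invertible on $[-K,K]$. Its inverse is bounded there by compactness.

Let $M_t(u)$ have columns $\Gamma_t(u+kh/r)$, $k=0,\dots,r$. The successive divided differences of the columns of $M_0$ form a matrix $M_0E_h$, with $\|E_h\|\le Ch^{-r}$. Its $k$th column is $\Gamma_0^{(k)}(u)/k!+O(h)$. Hence there is a constant $h_0\le1$ such that $\|M_0^{-1}\|\le Ch^{-r}$ for $h\le h_0$.

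Since $\|M_t-M_0\|\le Ct$, we also have $\|M_t^{-1}\|\le Ch^{-r}$ whenever $t\le ch^r$.

**Step 3: Matching the observed laws.** Let $z_0$ be the uniform probability vector, let $\lambda\in(0,1]$, and put $t=c\lambda h^r$. Define $z(u)$ by

$$(1-\lambda)\Gamma_t(u)+\lambda M_t(u)z(u)=(1-\lambda)\Gamma_0(u)+\lambda M_0(u)z_0.\tag{D.1}$$

Summing coordinates shows that the entries of $z(u)$ sum to one. Step 2 gives $\|z(u)-z_0\|\le Ct/(\lambda h^r)$, so the entries are positive when $c$ is small.

We build two latent models. In each, $U=\hat U$ with probability $1-\lambda$, and otherwise $U=\hat U+kh/r$. The first has effect $0$ and $k\sim z_0$. The second has effect $t$ and $k\sim z(\hat U)$. By (D.1), their observed laws agree.

If $p\ge r$, take $\lambda=1$ and $h=h_0\varepsilon/2$. If $p<r$, take $\lambda=\varepsilon^p/2$ and $h=h_0$. In both cases $\|U-\hat U\|_{L_p}<\varepsilon$ and $t\asymp\varepsilon^{\min(p,r)}$. Lemma C.1 gives the bound.

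**Step 4: Verifying Condition 3.** For $m=1$, the Wronskian is, up to sign,

$$3G''^2-2G'G'''=G'^2\big[\{(\log G')'\}^2-2(\log G')''\big].$$

This is positive when $(\log G')''<0$. That second derivative is $-1$ for the probit link and $-e^u$ for the complementary log-log link.

For the Cauchit link, suppose the Wronskian vanishes at $u$. Then some nonzero pair $(\tilde P,\tilde Q)$ of degree at most $m$ satisfies (A.1) with remainder $O(t^{2m+2})$. It follows that $P_u\tilde Q-\tilde PQ_u=O(t^{2m+1})$. This polynomial has degree at most $2m$, so it is zero.

By (A.3), $P_u/Q_u=\sum_k\omega_kt/\{b+(u+i\zeta_k)t\}$ has $m$ distinct poles on the Riemann sphere, and so has degree $m$. Hence $(\tilde P,\tilde Q)$ is a constant multiple of $(P_u,Q_u)$. This contradicts the exact order $2m+1$ of the remainder. $\square$

## Appendix E. Proof of Theorem 6

**Part (i).** Divide $[0,1]^q$ into $k=\lceil n^{1/(3q)}\rceil^q$ equal cubes. Using half of the sample, estimate $e$ by the treated fraction in each cube, taking any value in an empty cube. Clip the estimate to $[G(-K),G(K)]$ and apply $G^{-1}$ to obtain $\hat U$.

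Let $s_1=\min(s,1)$, $m=\lceil2q/s_1\rceil$ and $r=m+1$. Within a cube, $e$ varies by at most $Cn^{-s_1/(3q)}$.

Consider a cube of probability $\varpi>0$ that contains $N$ observations. Given $N$, the $r$th absolute moment of the sampling error is at most $2/(N+1)$. Also $\mathbb E[1/(N+1)]\le C/(n\varpi)$. Weighting by $\varpi$ and summing over cubes gives

$$\mathbb E|\hat U-U|^r\le C\big(n^{-rs_1/(3q)}+k/n\big)\le Cn^{-2/3}.$$

Condition on the first half, and apply Theorem 3 to the second half with the family of Proposition 2(b). This is permitted because $U$ is spread. Averaging over the first half proves (i).

**Part (ii).** We place Example 1 on a grid. Divide $[0,1]^q$ into $k=\eta^{-q}$ cubes, where $1/\eta$ is an even integer and $\eta\asymp n^{-2/(4s+q)}$. Let $C_j$ be the concentric cube of side $\eta/2$ in cube $j$. Let $\psi_j$ be a rescaled smooth bump that equals one on $C_j$ and is supported inside cube $j$.

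Put $h=c\eta^s$ and $T(\pm1)=b^{-1}\log(1\pm h)$, with $b$, $t_0$ and $t_1$ as in Example 1. Pair the cubes. Draw signs $\sigma_j$ that are opposite within each pair, and independent and uniform across pairs. Define

$$U_\sigma(x)=x_1+\sum_jT(\sigma_j)\psi_j(x).$$

Its $s$-Hölder norm is bounded by a constant.

Choose constants $\gamma_j$ such that $\sum_j\gamma_j\mathbf 1_{C_j}$ is a probability density and $\gamma_j\int_{C_j}G(x_1)\,dx$ does not depend on $j$. They are uniformly bounded. Under $P_\sigma$, let $(X,A)$ have density

$$\gamma_j\,g_a(x_1)(1+ha\sigma_j)\quad\text{for }x\in C_j,$$

and zero elsewhere. The pairing makes the total mass one, and the propensity score is $G(U_\sigma)$. Set $Y=U_\sigma(X)-t_A+\xi$, with independent noise of density $f_\xi$ from Lemma C.2.

On the support, $U_\sigma$ is $X_1$ shifted by one of two constants, so it has a bounded density. Thus $P_\sigma\in\mathcal H_s$ for large $K$. By (2), $\delta(P_\sigma)=2(t_1-t_0)\ge2h^2/b$.

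Define

$$F_{a,\pm}(y)=(1\pm ha)\,f_\xi\big(y-T(\pm1)+t_a\big).$$

Let $P_0$ be the average of $P_\sigma$ over the signs. It is model (1) with $U=x_1$, $\tau=0$ and mean-zero noise of density $(F_{a,+}+F_{a,-})/2$ in arm $a$. So $P_0\in\mathcal H_s$ and $\delta(P_0)=0$. On $C_j$,

$$\frac{dP_\sigma}{dP_0}=1+\sigma_jH,\qquad H=\frac{F_{A,+}-F_{A,-}}{F_{A,+}+F_{A,-}}(Y-X_1).$$

Because $\sqrt{f_\xi}$ is Lipschitz with compact support,

$$\mathbb E_0[H^2\mid X,A=a]\le\int\big(\sqrt{F_{a,+}}-\sqrt{F_{a,-}}\big)^2\le Ch^2.$$

Hence $v_j=\mathbb E_0[H^2\mathbf 1_{C_j}]\le Ch^2/k$. With $\sigma'$ an independent copy of $\sigma$,

$$1+\chi^2\big(\mathbb E_\sigma P_\sigma^n,P_0^n\big)=\mathbb E\Big(1+\sum_j\sigma_j\sigma_j'v_j\Big)^n\le\prod_{\text{pairs }\{j,l\}}\cosh\{n(v_j+v_l)\}\le\exp(Cn^2h^4/k).$$

Now $n^2h^4/k=c^4n^2\eta^{4s+q}$, so the divergence is at most one when $c$ is small. Le Cam's inequality gives a risk of at least a constant multiple of $h^2\asymp n^{-4s/(4s+q)}$. $\square$
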